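\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\crit}{{\rm Crt}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\var}{{\rm Var}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\eps}{\varepsilon}

\title{Shape of the parameter set and typical number of local minima\\ of isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean number of critical points with index $k$ of an isotropic Gaussian field in a set $T_d\subset\R^d$ depends only on the volume of $T_d$. We ask for which sets its exponential growth rate in $d$ is also the typical one. The covariance is assumed valid in every dimension, the field slightly smoother than $C^2$, and $T_d$ covered by $e^{O(d)}$ unit balls. The answer is an inequality between the information that a noisy observation gives about a uniform point of $T_d$ and an explicit curve built from the covariance. This inequality is necessary for every fixed $k$. Its strict form is sufficient for local minima counted in an arbitrarily small neighborhood of $T_d$. For convex sets containing a ball of fixed radius, under a mild condition on the tail of the covariance, we obtain a new critical volume, which depends on the shape. Above it the rate of the mean number of minima is typical, and below it it is not. For balls and cubes this rate is never typical.
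\end{abstract}

\noindent\textbf{Keywords:} Complexity, critical points, Gaussian fields, high dimension, mutual information.

\section{Introduction}
This paper concerns the typical number, as opposed to the mean number, of critical points of a centered isotropic Gaussian field on sets $T_d\subset\R^d$ with $d$ large. Let $\kappa_d$ be the volume of the unit ball, and suppose that
\begin{equation}\label{e:vol}
\frac1d\log\frac{|T_d|}{\kappa_d}\longrightarrow V\in\R .
\end{equation}
Aza\"is and Delmas \cite{AD} proved that, for fixed $k$, the number $\crit^k(T_d)$ of critical points with index $k$ satisfies
\begin{equation}\label{e:AD}
\frac1d\log\E\,\crit^k(T_d)\longrightarrow\Theta^\star(V):=V+\frac12\log\frac{\lambda_4}{3\lambda_2}-1 ,
\end{equation}
where $\lambda_2,\lambda_4$ are the spectral moments. This complexity vanishes at their first critical volume $V_c^1$. Their second critical volume concerns the heights of the critical points. Formula \eqref{e:AD} holds for sets of any shape. For which shapes does a realization of the field have that many critical points?

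The answer compares two functions of a parameter $\gamma>0$. The first one depends only on the set. It is the mutual information, divided by $d$, between a uniform point $t_0$ of $T_d$ and $\sqrt{\gamma d}\,t_0+\zeta$, where $\zeta$ is a standard Gaussian vector. We denote it by $I_{T_d}(\gamma)$. The second one depends only on the covariance $\mathbf r(\|t-t'\|^2)$. With $\rho(s):=\mathbf r'(2s)/\mathbf r'(0)$ and $\ell(x):=-\log(1-x)-x$, we set for $\mu\ge2$
\begin{equation}\label{e:curve}
\Psi_\mu(s):=\frac{\ell(\rho(s))}2+\frac{\mu^2}{2}\,\frac{\rho'(s)}{\rho'(0)}\,\frac{1-\rho(s)}{1-\rho(s)-s\rho'(s)},
\qquad
J_\mu(\gamma):=\inf_{s>0}\Big(\Psi_\mu(s)+\frac{\gamma s}2\Big).
\end{equation}

The result is simplest for convex sets that contain a ball of fixed radius and for which $I_{T_d}$ has a limit $I$. Suppose that the covariance satisfies the regularity conditions (A1) and (A3) below, as do the Bargmann-Fock covariance and the Mat\'ern covariances with smoothness $\nu>2$. Define a third critical volume by
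\begin{equation}\label{e:Vc}
V_c^3:=V+\log\inf\big\{a>0:\ I(a^2\gamma)\ge J_2(\gamma)\text{ for all }\gamma>0\big\},
\end{equation}
with $\inf\emptyset=+\infty$. It is unchanged when the sets are dilated. We prove that
$$
\frac1d\log\crit^0(T_d)\longrightarrow\Theta^\star(V)\ \text{ in probability when }V>V_c^3 .
$$
When $V<V_c^3$, each $\crit^k(T_d)$ is exponentially smaller than its mean with probability tending to one. The value of $V_c^3$ is infinite for balls. For the Bargmann-Fock field on ellipsoids, it can be equal to $V_c^1$, finite and larger than $V_c^1$, or infinite.

The first moment has been studied on the sphere \cite{ABC} and in Euclidean space \cite{F,BD,AZ}. On the sphere, second moment computations show that it is typical for pure spin glasses \cite{S}, and have been extended to mixed models \cite{BS}. Replica computations predict that it is not typical in other models \cite{RBBC,KD,LLR}. In all these works the parameter set is fixed and very symmetric, and the random function varies. We know of no earlier criterion bearing on the parameter set.

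Our method comes from statistical inference. That a first moment is typical when a planted solution cannot be detected is a principle from random constraint satisfaction \cite{AC,CKPZ}. We plant an approximate critical point and show that the resulting free energy solves a Hamilton--Jacobi equation, as Mourrat \cite{M} and Chen, Mourrat and Xia \cite{CMX} did for spiked matrices and tensors. The concentration of overlaps is obtained as in \cite{BM,M}, and the final use of concentration to raise a subexponential probability goes back to Frieze \cite{Fr}. What is particular to our problem is that a critical point is not an additive signal. Planting it reduces the variance of the gradient, and it also shifts the Hessian, which is correlated with the gradient at other points. This correlation produces the last fraction in \eqref{e:curve}. We perform the two operations one after the other, because in that order the Hamiltonian is convex for every covariance.

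The central statement is Theorem \ref{t:main}, which applies to Borel sets. Theorem \ref{t:convex} deduces the convex case. Necessity is proved for every fixed index, and sufficiency for local minima only. We do not treat the case $V=V_c^3$, nor critical points below a given level.

\section{Assumptions, notations and background}
The field $X$ on $\R^d$ is centered Gaussian, with a Schoenberg covariance that does not depend on $d$:
$$
\E X(t)X(t')=\mathbf r(\|t-t'\|^2),\qquad \mathbf r(x)=\int_0^\infty e^{-xw}G({\rm d}w),
$$
where $G$ is a probability measure. We have $\lambda_2=-2\mathbf r'(0)$ and $\lambda_4=12\mathbf r''(0)$. Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\lambda_2>0$ and $\int w^{2+\alpha}G({\rm d}w)<\infty$ for some $\alpha\in(0,1]$. In particular the paths are $C^2$.
\item[(A2)] The Borel sets $T_d$ satisfy \eqref{e:vol} and can be covered by $e^{O(d)}$ balls of radius one.
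\end{itemize}
Our statements are invariant under a change of the unit of length. We choose it so that $\lambda_4=3\lambda_2$. Then $\Theta^\star(V)=V-1$ and $\rho(s)=\int e^{-ws}\pi({\rm d}w)$, where $\pi$ is a probability measure on $(0,\infty)$ with mean one. Put $\chi:=-\rho'$. The functions $\rho$ and $\chi$ are decreasing and log-convex, $\chi\le\rho\le1$ and $s\chi(s)\le1$. Both $\rho(s)$ and $s\chi(s)$ tend to $0$ at infinity.

Let $g:=X'/\sqrt{\lambda_2}$ be the normalized gradient. Write $\delta=t-t'$ and $s=\|\delta\|^2/2$. We enlarge the probability space with a continuous centered field $\xi$, jointly Gaussian with $X$, such that $\E\xi(t)\xi(t')=\chi(s)$ and $\E X(t)\xi(t')=-\sqrt{\lambda_2}\rho(s)$. This is possible because, up to a constant added to the covariance of $X$, the matrix kernel of $(X,\xi)$ is $\int v_wv_w^\top e^{-ws}\pi({\rm d}w)$ with $v_w=(\sqrt{\lambda_2/w},-\sqrt w)^\top$. From now on ``the field'' is the pair $(X,\xi)$, and $\P$ is its law. Differentiation gives
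\begin{equation}\label{e:cov}
\E g(t)g(t')^\top=\rho(s)\Id-\chi(s)\delta\delta^\top,\qquad \E g(t)\xi(t')=\chi(s)\delta,\qquad g'(t)=W(t)+\xi(t)\Id .
\end{equation}
Here $W(t)$ is a GOE matrix with off-diagonal variance one, and $g(t),\xi(t),W(t)$ are independent. The spectrum of $W(t)/\sqrt d$ converges to the semicircle law $\sigma_{\rm sc}$, and its extreme eigenvalues to $\pm2$. The function $\Omega(x):=\int\log(x+\lambda)\sigma_{\rm sc}({\rm d}\lambda)$ satisfies $\Omega(2)=1/2$ and $0<\Omega'\le1$ on $[2,\infty)$.

We recall two known results. The first is a form of the Gaussian isoperimetric inequality, see \cite{Bo}.

\begin{proposition}\label{p:iso}
For every sequence $\eps_d\to0$ there is a sequence $\eps_d'\to0$ with the following property. If a Gaussian process belongs to a set $A$ with probability at least $e^{-\eps_dd}$, then with probability at least $1-\eps_d'$ it is the sum of an element of $A$ and a function of Cameron-Martin norm at most $\eps'_d\sqrt d$. Such a function moves any linear statistic of variance at most one by at most $\eps_d'\sqrt d$.
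\end{proposition}

\begin{proposition}[\cite{BoM}]\label{p:BoM}
If $Y$ has a log-concave density $p$ on $\R^d$ and $0<\eps\le2$, then $|\log p(Y)-\E\log p(Y)|\le\eps d$ with probability at least $1-3e^{-c\eps^2d}$, where $c>0$ is universal.
\end{proposition}

Let $S$ be a bounded Borel set of positive volume. Let $t_0$ be uniform on $S$, let $\zeta$ be an independent standard Gaussian vector with density $\varphi$, and let $p_S$ be the density of $Y:=\sqrt{\gamma d}\,t_0+\zeta$. We define
$$
\imath_S(\gamma):=\frac1d\log\frac{\varphi(\zeta)}{p_S(Y)},\qquad I_S(\gamma):=\E\,\imath_S(\gamma).
$$
The function $I_S$ is nondecreasing and concave. By Markov's inequality the negative part of $\imath_S$ has mean at most $1/d$. Gaussian laws maximize entropy for a given variance. Conditioning on a ball that contains $t_0$, we deduce that
\begin{equation}\label{e:Ibound}
I_S(\gamma)\le\frac1d\log N+\frac{\gamma R^2}2\quad\text{if $S$ is covered by $N$ balls of radius $R$.}
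\end{equation}
The \emph{information rate} of a family $(S_d)$, in the sense of \cite{VH}, is the supremum of the numbers $c$ such that $\imath_{S_d}(\gamma)\ge c$ with probability tending to one. A family $S_d\subset T_d$ is \emph{large} if $|S_d|\ge e^{-o(d)}|T_d|$. Our condition on the shape is the following.
\begin{itemize}
\item[$(C_\mu)$] Some large family $S_d\subset T_d$ has information rate at least $J_\mu(\gamma)$ for every $\gamma>0$.
\end{itemize}

\section{Logarithmic asymptotics of a planted field}
For $0\le\tau<1$ and $b\ge0$ we set $\beta:=\tau/(1-\tau)$ and
$$
L_t:=(1-\tau)^{-d/2}\exp\Big(-\frac\beta2\|g(t)\|^2+b\sqrt d\,\xi(t)-\frac{b^2d}2\Big),\qquad Z_S:=\frac1{|S|}\int_SL_t\,{\rm d}t .
$$
Under the probability $\P_t:=L_t\P$ the field is still Gaussian, with $g(t)\sim N(0,(1-\tau)\Id)$ and $\xi(t)\sim N(b\sqrt d,1)$. Its covariance is dominated by the covariance under $\P$. For $\tau$ close to $1$ and $b>2$, the point $t$ is close to a local minimum. Under $\P_S$, the point $t_0$ is uniform on $S$, the field has conditional law $\P_{t_0}$, and $\zeta$ is independent of both. The field then has density $Z_S$ with respect to $\P$. We define
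$$
K_\tau:=\frac{\chi\,(1-\tau\rho)}{1-\tau\rho+\tau s\chi},\qquad \psi_{\tau,b}:=\frac12\ell(\tau\rho)+\frac{b^2}2K_\tau,\qquad j_{\tau,b}(\gamma):=\min_{s\ge0}\Big(\psi_{\tau,b}(s)+\frac{\gamma s}2\Big).
$$
The first two formulas also make sense for $\tau=1$ and $s>0$, and $\psi_{1,\mu}=\Psi_\mu$.

\begin{lemma}\label{l:K}
The following properties hold.
\begin{itemize}
\item[a.] For $0<\tau\le1$, $K_\tau$ is decreasing and convex on $(0,\infty)$.
\item[b.] As $\tau\uparrow1$, $j_{\tau,2\sqrt\tau}(\gamma)$ increases to $J_2(\gamma)$.
\item[c.] If $\mu\ge2$ and $\mu'\ge\sqrt{2\mu^2-4}$, then $j_{\tau,\mu\sqrt\tau}\le J_{\mu'}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:K}]
Put $y:=\tau\chi$ and
$$
m:=\frac{1-\tau\rho}s=\frac{1-\tau}s+\tau\int_0^1\chi(sv)\,{\rm d}v ,
$$
so that $\tau K_\tau=ym/(y+m)$. The functions $y$ and $m$ are decreasing and convex, and $z:=m/y\ge1$. In particular $K_\tau$ decreases. With $\omega:=-s\chi'/\chi\ge0$ we have
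$$
sy'=-\omega y,\qquad s^2y''\ge\omega^2y,\qquad sm'=y-m,\qquad s^2m''=y\big(2(z-1)-\omega\big)\ge0 .
$$
Since $(y+m)^3\tau K_\tau''=(y+m)(m^2y''+y^2m'')-2(my'-ym')^2$, we get
\begin{align*}
\frac{s^2(y+m)^3}{y^4}\,\tau K_\tau''&\ge(1+z)\big(z^2\omega^2+2(z-1)-\omega\big)-2(z\omega-z+1)^2\\
&=z^2(z-1)\omega^2+(z-1)(4z-1)\omega+2\big(2(z-1)-\omega\big)\ge0 .
\end{align*}
This is item a. Next, using $4ym\le(y+m)^2$ and $\chi\le\rho$,
$$
\frac{\partial}{\partial\tau}\psi_{\tau,2\sqrt\tau}=\frac{\tau\rho^2}{2sm}+2\,\frac{m^2\chi-y^2\rho/s}{(y+m)^2}\ge\frac{\rho}{2sm}(\tau\rho-y)\ge0 .
$$
So the continuous functions $\psi_{\tau,2\sqrt\tau}$ increase to $\Psi_2$, with the value $+\infty$ at $0$. Item b follows by compactness. Finally $\tau K_\tau\le\chi\le2K_1$, whence $\psi_{\tau,\mu\sqrt\tau}\le\Psi_2+(\mu^2-4)K_1\le\Psi_{\mu'}$.
\end{proof}

The next proposition is the tool from which our theorems follow.

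\begin{proposition}\label{p:planted}
Fix $0<\tau<1$ and $b>0$. Let $S_d$ be Borel sets of positive volume covered by $e^{O(d)}$ unit balls. The following assertions are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$, $\P_{S_d}(Z_{S_d}>e^{\eps d})\to0$.
\item[(ii)] The information rate of $(S_d)$ is at least $j_{\tau,b}(\gamma)$ for every $\gamma>0$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:planted}]
We join $(0,0)$ to $(\tau,b)$ by the path $(\tau_x,b_x):=(x\tau,0)$ for $0\le x\le1$ and $(\tau_x,b_x):=(\tau,(x-1)b)$ for $1<x\le2$. Let
\begin{equation}\label{e:H}
H_x(s):=\frac{\partial}{\partial x}\psi_{\tau_x,b_x}(s)=
\begin{cases}
\dfrac{x\tau^2\rho(s)^2}{2(1-x\tau\rho(s))}&\text{if }x\le1,\\[2mm]
(x-1)b^2K_\tau(s)&\text{if }x>1.
\end{cases}
\end{equation}
By Lemma \ref{l:K}, each $H_x$ is nonnegative, nonincreasing and convex. These functions are uniformly bounded and uniformly equicontinuous on $[0,\infty)$. With the parameters $(\tau_x,b_x)$ in $L_t$ and in $\P_S$, we define
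$$
\Phi_S(x,\gamma):=\frac1d\log\frac1{|S|}\int_SL_t\exp\Big(\sqrt{\gamma d}\,\zeta\cdot(t-t_0)-\frac{\gamma d}2\|t-t_0\|^2\Big){\rm d}t .
$$
Then $\Phi_S(0,\gamma)=-\imath_S(\gamma)$ and $\Phi_S(2,0)=\frac1d\log Z_S$. Moreover $\varphi(\zeta)e^{d\Phi_S}$ is the joint density of the field and $Y$. In Steps 1, 3 and 4 we write $\tau,b$ for $\tau_x,b_x$.

\medskip\noindent\emph{Step 1: identities and bounds.}
Let $\gamma>0$. Given the field and $Y$, the density of $t_0$ on $S$ is proportional to $L_t\,\varphi(Y-\sqrt{\gamma d}\,t)$. Let $t_1,t_2,\dots$ be further independent samples from this density, and let $\langle\cdot\rangle$ denote the average over them. The expectation $\E_S$ includes this average. Given the field and $Y$, the points $t_0,t_1,\dots$ are independent and identically distributed. Hence $(g(t_i),\xi(t_i),Y-\sqrt{\gamma d}\,t_i)$ has the same Gaussian law for all $i$. We set
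$$
s_{ij}:=\tfrac12\|t_i-t_j\|^2,\qquad u_i:=\beta g(t_i)/\sqrt d,\qquad q_{ij}:=u_i\cdot(t_i-t_j).
$$
It follows that all moments of $s_{ij}$, $q_{ij}$, $\|g(t_i)\|/\sqrt d$ and $\xi(t_i)/\sqrt d$ are bounded. The bounds are uniform in $d$ and $S$, and locally uniform in $(x,\gamma)\in[0,2]\times(0,\infty)$. The same holds for the constants $C$ in this proof.

Let $D_0$ be the covariance under $\P$ of the field with $\xi(t_0)$, and $D_l$ its covariance with $g_l(t_0)$, $1\le l\le d$. These functions are orthonormal in the Cameron-Martin space. Given $t_0$, we realize all the laws $\P_{t_0}$ together by adding
\begin{equation}\label{e:coupling}
b\sqrt d\,D_0+(\sqrt{1-\tau}-1)\sum_l\tilde g_l(t_0)D_l
\end{equation}
to a field with law $\P$ and normalized gradient $\tilde g$. Let $\partial_l$ denote the derivative with respect to the field in the direction $D_l$. By \eqref{e:cov},
$$
\partial_0\log L_{t_i}=\sqrt d\,\chi(s_{0i})(b-q_{i0}),\qquad(\partial_l\log L_{t_i})_{1\le l\le d}=\sqrt d\,c_i,
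$$
where
$$
c_i:=\chi(s_{0i})(b-q_{i0})(t_0-t_i)-\rho(s_{0i})u_i .
$$
Differentiating $\Phi_S$ in this coupling and using the moment bounds, we obtain
\begin{equation}\label{e:lip}
\|\Phi_S(x,\gamma)-\Phi_S(x',\gamma')\|_{L^2}\le C(|x-x'|+|\gamma-\gamma'|).
\end{equation}
The gradient of $\Phi_S$ with respect to the underlying field and $\zeta$ has norm at most
$$
d^{-1/2}\big\langle\|u_1\|+b+\sqrt{2\gamma s_{01}}\big\rangle .
$$
The Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{e:poinc}
\E_S\var(\Phi_S\mid t_0)\le C/d .
\end{equation}

When we differentiate $\E_S\Phi_S$ in $\tau$ or $b$, the explicit derivative of $\log L_{t_1}$ has the same mean as that of $\log L_{t_0}$, which is zero. Only \eqref{e:coupling} contributes, and
\begin{equation}\label{e:der}
\frac{\partial}{\partial b}\E_S\Phi_S=\E_S\big[\chi(s_{01})(b-q_{10})\big],\qquad
\frac{\partial}{\partial\tau}\E_S\Phi_S=-\frac1{2\tau}\E_S[u_0\cdot c_1].
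\end{equation}
Under $\P_{t_0}$ the covariance of the field with $g_l(t_0)$ is $(1-\tau)D_l$. For the vector functions $\phi$ of $t_0$, $t_1$ and the field used below, Gaussian integration by parts gives
\begin{equation}\label{e:ibp}
\E_S[u_0\cdot\phi]=\frac\tau{\sqrt d}\,\E_S\sum_{l=1}^d\partial_l\phi_l+\tau\,\E_S[\phi\cdot(c_1-c_2)].
\end{equation}

\medskip\noindent\emph{Step 2: reduction to homogeneous families.}
Call $(S_d)$ \emph{homogeneous} if $\Phi_{S_d}(x,\gamma)$ converges in $\P_{S_d}$-probability to a constant $F(x,\gamma)$ for all $x\in[0,2]$ and $\gamma>0$.

If $S'\subset S$, then $e^{d\Phi_{S'}}\le e^{d\Phi_S}|S|/|S'|$. Also $\E_{S'}e^{d(\Phi_S-\Phi_{S'})}\le1$, since this is the mean of a ratio of densities. Therefore, for $\gamma\ge0$,
\begin{equation}\label{e:change}
\Phi_{S_d}-\Phi_{S'_d}\to0\ \text{ in $\P_{S_d'}$-probability, if }S_d'\subset S_d\text{ and }|S_d'|\ge e^{-o(d)}|S_d| .
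\end{equation}

Let $(\theta_i)$ be dense in $[0,2]\times(0,\infty)$ and put $f_i(t):=\E_{S_d}[\Phi_{S_d}(\theta_i)\mid t_0=t]$. By \eqref{e:Ibound} and \eqref{e:lip}, each $f_i(t_0)$ is bounded in $L^1$. Along a subsequence, $(f_i(t_0))_i$ thus converges in law in $\R^{\mathbb N}$. Let $(F_i)$ be a point in the support of the limit, and let
$$
S'_d:=\{t\in S_d:\ |f_i(t)-F_i|<1/n\text{ for all }i\le n\}.
$$
For fixed $n$, the ratio $|S_d'|/|S_d|$ stays away from zero for large $d$. Letting $n=n(d)$ tend slowly to infinity, we can keep it above any prescribed sequence tending to zero. If it is above $d^{-1/2}$, then \eqref{e:poinc}, \eqref{e:change} and \eqref{e:lip} show that $(S_d')$ is homogeneous.

Suppose now that one of (i), (ii) holds and the other fails. Along a subsequence, an event expressing the failure has probability at least some $\eps>0$. The points $t$ for which its probability given $t_0=t$ is at least $\eps/2$ fill a fraction at least $\eps/2$ of $S_d$. Inside this set take a homogeneous family $(S_d')$. The assertion that holds says that countably many probabilities tend to zero, since rational $\gamma$ suffice by \eqref{e:lip}. We keep $|S_d'|/|S_d|$ large enough for them to tend to zero under $\P_{S'_d}$ as well. By \eqref{e:change}, one assertion holds and the other fails for $(S_d')$.

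It is therefore enough to treat a homogeneous family. By \eqref{e:lip}, its limit $F$ is locally Lipschitz, and the increments of $\Phi=\Phi_{S_d}$ converge to those of $F$ in $L^1$.

\medskip\noindent\emph{Step 3: concentration of the distances.}
Fix $x$, and denote by a dot the derivative with respect to $\sqrt\gamma$. With $M:=\zeta\cdot(t_1-t_0)/\sqrt d-2\sqrt\gamma\,s_{01}$ we have
\begin{equation}\label{e:second}
\dot\Phi=\langle M\rangle,\qquad\ddot\Phi=d\,\big\langle(M-\langle M\rangle)^2\big\rangle-2\langle s_{01}\rangle .
\end{equation}
We integrate by parts in $\zeta$, and use $(t_1-t_0)\cdot(t_1-t_2)=s_{01}+s_{12}-s_{02}$ and the symmetry between $t_0$ and $t_1$. This gives $\E_SM=-\sqrt\gamma\,\E_Ss_{01}$ and $\E_S[s_{01}M]=-\sqrt\gamma\,\E_Ss_{01}^2$. Hence
$$
\frac{\partial}{\partial\gamma}\E_S\Phi=-\frac12\E_Ss_{01},\qquad\gamma\var(s_{01})\le\var(M).
$$
The quantity $\E_Ss_{01}=\E_S\|t_0-\langle t_1\rangle\|^2$ is the minimal mean square error in estimating $t_0$. It is nonincreasing in $\gamma$, because one can lower $\gamma$ by adding noise to $Y$. So $F(x,\cdot)$ is convex and nonincreasing.

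Integrating the second identity in \eqref{e:second} shows that $\E_S(M-\langle M\rangle)^2$ has integral $O(1/d)$ on compact intervals of $\gamma$. The same identity shows that $\dot\Phi$ lies between the backward and forward difference quotients of step $h$, up to errors of mean $O(h)$. Thus $\langle M\rangle$ tends to $\dot F$ wherever $F(x,\cdot)$ is differentiable. The convergence holds in $L^1$, hence in $L^2$ by the moment bounds. After extraction of a subsequence we conclude that, for almost every $(x,\gamma)$,
\begin{equation}\label{e:conc}
s_{ij}\longrightarrow s:=-2\,\frac{\partial F}{\partial\gamma}(x,\gamma)\quad\text{in every $L^p$, for }i\ne j.
\end{equation}

\medskip\noindent\emph{Step 4: the equation satisfied by $F$.}
Take a point where \eqref{e:conc} holds, and write $\rho,\chi$ for $\rho(s),\chi(s)$. Let $\Sigma$ be the covariance matrix of $t_0$ given the field and $Y$. Then
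$$
4\,\E_S{\rm Tr}\,\Sigma^2=\E_S\big((t_0-t_1)\cdot(t_2-t_3)\big)^2=\E_S(s_{03}+s_{12}-s_{02}-s_{13})^2\to0 .
$$
Since $q_{21}-q_{20}=u_2\cdot(t_0-t_1)$, it follows that
\begin{equation}\label{e:q}
\E_S(q_{21}-q_{20})^2=2\,\E_S[u_2^\top\Sigma u_2]\to0 .
\end{equation}
Consequently, up to a term tending to zero in $L^2$,
\begin{equation}\label{e:dot}
(t_0-t_1)\cdot(c_1-c_2)=s\chi b+(\rho-2s\chi)q_{10}+s\chi q_{20}.
\end{equation}

First case: $x>1$. Formula \eqref{e:ibp} with $\phi=t_0-t_1$ gives
$$
\E_Sq_{01}=\tau s\chi b+\tau(\rho-s\chi)\E_Sq_{01}+o(1).
$$
We solve for $\E_Sq_{01}$ and substitute in \eqref{e:der}. The derivative of $\E_S\Phi$ in $b$ tends to $bK_\tau(s)$.

Second case: $0<x<1$, so that $b=0$. We first take $\phi=q_{01}(t_0-t_1)$. The first term on the right of \eqref{e:ibp} is then $O(1/d)$. By \eqref{e:q} and symmetry, $\E_S[q_{01}q_{20}]=\E_S[q_{01}q_{10}]+o(1)$. So \eqref{e:dot} yields
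$$
\E_Sq_{01}^2=\tau(\rho-s\chi)\E_S[q_{01}q_{10}]+o(1)\le\tau\,\E_Sq_{01}^2+o(1).
$$
Thus $q_{ij}\to0$ and $c_i+\rho u_i\to0$ in $L^2$. We next take $\phi=u_1$. Since $\E_S\|u_1\|^2=\beta\tau$,
$$
\E_S[u_0\cdot u_1]=\tau\beta\rho-\tau\rho\big(\beta\tau-\E_S[u_0\cdot u_1]\big)+o(1),
$$
that is, $\E_S[u_0\cdot u_1]\to\tau^2\rho/(1-\tau\rho)$. By \eqref{e:der}, the derivative of $\E_S\Phi$ in $\tau$ tends to $\tau\rho^2/(2(1-\tau\rho))$.

Comparing with \eqref{e:H}, and using bounded convergence, we have proved that
\begin{equation}\label{e:HJ}
\frac{\partial F}{\partial x}=H_x\Big(-2\frac{\partial F}{\partial\gamma}\Big)\quad\text{almost everywhere on }[0,2]\times(0,\infty).
\end{equation}

\medskip\noindent\emph{Step 5: (ii) is equivalent to $F(2,\cdot)\le0$.}
Write $\psi=\psi_{\tau,b}=\int_0^2H_x\,{\rm d}x$ and $j=j_{\tau,b}$. Assertion (ii) means that $F(0,\cdot)+j\le0$.

a) Suppose that $F(2,\cdot)\le0$. Fix $s_0>0$, and put $\gamma_*:=-2\psi'(s_0)$ and $\gamma(x):=\gamma_0-2\int_x^2H_y'(s_0)\,{\rm d}y$. By Fubini's theorem, for almost every $\gamma_0>0$, the function $F$ is differentiable and satisfies \eqref{e:HJ} at almost every point of this curve. By convexity of $H_x$,
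$$
\frac{\rm d}{{\rm d}x}F(x,\gamma(x))=H_x(s)-H_x'(s_0)s\ge H_x(s_0)-H_x'(s_0)s_0 .
$$
We integrate and let $\gamma_0\to0$. This gives
$$
0\ge F(0,\gamma_*)+\psi(s_0)+\gamma_*s_0/2\ge F(0,\gamma_*)+j(\gamma_*).
$$
As $s_0$ varies, $\gamma_*$ covers $(0,-2\psi'(0+))$. Beyond this interval $j$ is constant and $F(0,\cdot)$ is nonincreasing. So (ii) holds.

b) Suppose that (ii) holds, and let
$$
\Gamma(x,\gamma):=\min_{s\ge0}\Big(\int_x^2H_y(s)\,{\rm d}y+\frac{\gamma s}2\Big).
$$
The integral is bounded, convex and analytic in $s>0$. Hence the minimizer $\sigma(x,\gamma)$ is unique and continuous, and $\partial\Gamma/\partial\gamma=\sigma/2$. We have $\Gamma(0,\cdot)=j$ and $\Gamma(2,\cdot)=0$. Given $\eps>0$, take $\eps'>0$ so small that each $H_x$ varies by less than $\eps$ on intervals of length $2\eps'$. By (ii) and \eqref{e:HJ}, $F+\Gamma$ is bounded above. So the function
$$
F+\Gamma-\eps x-\eps'(\gamma+1/\gamma)
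$$
attains its maximum at some point $(x_0,\gamma_0)$.

Assume that $x_0>0$, and put $\sigma_0:=\sigma(x_0,\gamma_0)$. The convex function $F(x_0,\cdot)$ is touched from above at $\gamma_0$ by a differentiable function. It is therefore differentiable there, and
$$
s_0:=-2\frac{\partial F}{\partial\gamma}(x_0,\gamma_0)\ge\sigma_0-2\eps' .
$$
By convexity, $-2\,\partial F/\partial\gamma$ tends to $s_0$ as $(x,\gamma)\to(x_0,\gamma_0)$. Using \eqref{e:HJ} and the continuity of $F$, we get as $h\downarrow0$
$$
F(x_0,\gamma_0)-F(x_0-h,\gamma_0)=hH_{x_0}(s_0)+o(h).
$$
Taking $s=\sigma(x_0-h,\gamma_0)$ in the definition of $\Gamma(x_0,\gamma_0)$, we also get
$$
\Gamma(x_0,\gamma_0)-\Gamma(x_0-h,\gamma_0)\le-hH_{x_0}(\sigma_0)+o(h).
$$
Maximality then forces $H_{x_0}(s_0)\ge H_{x_0}(\sigma_0)+\eps$. Since $H_{x_0}$ is nonincreasing, this contradicts the choice of $\eps'$. Hence $x_0=0$, and the maximum is nonpositive. Letting $\eps'\to0$ and then $\eps\to0$ gives $F(2,\cdot)\le0$.

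\medskip\noindent\emph{Step 6: (i) is equivalent to $F(2,\cdot)\le0$.}
The mean of $e^{d\Phi(2,\gamma)}$ over $\zeta$ is $Z_{S_d}$. So (i) implies $F(2,\cdot)\le0$ by Markov's inequality.

Conversely, split the integral defining $Z_{S_d}$ according to whether $\|t-t_0\|\le R$. The near part is at most
$$
\exp\big(d\Phi(2,\gamma)+R\sqrt{\gamma d}\,\|\zeta\|+\gamma dR^2/2\big).
$$
Since $\gamma$ is arbitrarily small, for any $R$ and $\eps$ it is below $e^{\eps d}$ with probability tending to one. For the far part, choose $R$ so large that the cross-covariance of the standard Gaussian vectors $(g,\xi)(t)$ and $(g,\xi)(t_0)$ has operator norm at most $\eps$ whenever $\|t-t_0\|>R$. By \eqref{e:cov}, $R$ does not depend on $d$. Nelson's hypercontractive inequality \cite{Bo} gives
$$
\E_{t_0}L_t=\E[L_{t_0}L_t]\le\|L_t\|_{L^{1+\eps}(\P)}^2\le\big(e^{b^2}/(1-\tau)\big)^{\eps d}.
$$
Markov's inequality now yields (i).
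\end{proof}

\section{Typical number of critical points}
\subsection{Main result}
We denote by $T^\eta$ the set of points at distance at most $\eta$ from $T$.

\begin{theorem}\label{t:main}
Assume (A1) and (A2).
\begin{itemize}
\item[a.] If $(C_2)$ holds along no subsequence, then for each fixed $k\ge0$ there is $c>0$ such that, for all large $d$,
$$
\P\Big(\crit^k(T_d)\ge e^{d(\Theta^\star(V)-c)}\Big)\le e^{-cd}.
$$
\item[b.] If $(C_{\mu'})$ holds for some $\mu'>2$, then for every $\eta>0$
$$
\P\Big(\crit^0(T_d^\eta)\ge e^{d(\Theta^\star(V)-\eta)}\Big)\longrightarrow1 .
$$
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Item a.} If no such $c$ exists, then along a subsequence
\begin{equation}\label{e:weak}
\P\big(\crit^k(T_d)\ge e^{d(V-1)-o(d)}\big)\ge e^{-o(d)} .
\end{equation}
We prove $(C_2)$ along that subsequence. Fix $0<\tau<1$, put $b:=2\sqrt\tau$ and write $Z=Z_{T_d}$.

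We first compare the number of critical points with $Z$. Given $\eps>0$, call $t$ \emph{regular} if
$$
|\det g'(t)|<d^{d/2}\exp\big(2\sqrt d\,\xi(t)-\tfrac72d+4\eps d\big).
$$
Suppose that $g'(t)$ has index $k$, and that the spectral distribution of $W(t)/\sqrt d$ is within Wasserstein distance $\eps'$ of $\sigma_{\rm sc}$, where $\eps'$ is small in terms of $\eps$. For large $d$ this forces $x:=\xi(t)/\sqrt d\ge2-\eps$. Testing against the Lipschitz function $\lambda\mapsto\log\max(|x+\lambda|,\eps)$, we find
$$
\frac1d\log\big|\det(g'(t)/\sqrt d)\big|\le\Omega(x+2\eps)+\frac{\eps'}\eps<\frac12+2(x-2)+4\eps .
$$
So $t$ is regular. The spectral condition fails with probability at most $e^{-c'd^2}$, for some $c'>0$, by Gaussian concentration and the Hoffman-Wielandt inequality. Moreover $\E(\det g'(t))^2\le d^de^{O(d)}$. The Kac-Rice formula \cite{AW,AAL} and the Cauchy-Schwarz inequality show that the mean number of nonregular critical points of index $k$ in $T_d$ is superexponentially small. Hence \eqref{e:weak} also holds for the number $N$ of regular critical points in $T_d$.

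Write the field as $\sqrt\tau(X_1,\xi_1)+\sqrt{1-\tau}(X_2,\xi_2)$ with two independent copies, and let $\mathcal F_1$ be generated by the first. We apply the weighted Kac-Rice formula given $\mathcal F_1$. The conditional density of $g(t)$ at $0$ is $(2\pi(1-\tau))^{-d/2}e^{-\beta\|g_1(t)\|^2/2}$, where $g_1$ is the normalized gradient of $X_1$. The conditional mean of $e^{2\sqrt d\xi(t)}$ is $e^{2d}e^{b\sqrt d\xi_1(t)-b^2d/2}$. By the independence in \eqref{e:cov} and Stirling's formula,
$$
\E[N\mid\mathcal F_1]\le|T_d|\Big(\frac d{2\pi}\Big)^{d/2}e^{-3d/2+4\eps d}\,Z(X_1,\xi_1)=e^{d(V-1+4\eps+o(1))}Z(X_1,\xi_1).
$$
An event of probability $p$ has conditional probability at least $p/2$ with probability at least $p/2$. As $\eps$ is arbitrary, we obtain $\P(Z\ge e^{-o(d)})\ge e^{-o(d)}$.

We now pass to the planted law. Since $\P(Z>e^{\eps d})\le e^{-\eps d}$ for every $\eps$, we have
$$
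\P_{T_d}(Z\le e^{\eps d})=\E[Z\,\mathbf 1_{Z\le e^{\eps d}}]\ge e^{-o(d)} .
$$
If $\eps_d\to0$ slowly enough, the family
$$
S_d:=\{t\in T_d:\ \P_t(Z\le e^{\eps_dd})\ge2e^{-\eps_dd}\}
$$
is therefore large. Let $Z^+:=|T_d|^{-1}\int_{T_d}L_{t'}e^{\beta\sqrt d\|g(t')\|}{\rm d}t'$. The integrand is at most $e^{O(d)+b\sqrt d\xi(t')}$, so $\E_tZ^+\le e^{O(d)}$ uniformly in $t$. For a suitable constant $C$ and all $t\in S_d$, the event $A:=\{Z\le e^{\eps_dd},\ Z^+\le e^{Cd}\}$ has $\P_t$-probability at least $e^{-\eps_dd}$. If $g$ and $\xi$ are changed everywhere by at most $h\sqrt d$, with $h<1$, H\"older's inequality bounds the new value of $Z$ by $e^{hbd}Z^{1-h}(Z^+)^h$. Proposition \ref{p:iso} under $\P_t$ thus shows that $\P_t(Z>e^{\eps d})\to0$ for each $\eps>0$, uniformly in $t\in S_d$.

Because $Z_{S_d}\le e^{o(d)}Z$, assertion (i) of Proposition \ref{p:planted} holds. The information rate of $(S_d)$ is therefore at least $j_{\tau,2\sqrt\tau}$. Letting $\tau\uparrow1$ slowly with $d$ and using Lemma \ref{l:K}b, we obtain a large family with information rate at least $J_2(\gamma)$ for all rational $\gamma$. The bound extends to all $\gamma>0$ by \eqref{e:lip}. This is $(C_2)$.

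\medskip\noindent\emph{Item b.} Let $(S_d)$ be given by $(C_{\mu'})$. Choose $\mu\in(2,3)$ with $2\mu^2-4\le\mu'^2$, and put $\eps:=(\mu-2)/5$. A radius $\eta_0\le\eta$ depending on $\eps$ is chosen below. We then take $\tau<1$ and $b:=\mu\sqrt\tau$ such that
$$
1-\tau\le\eps,\qquad b\ge2+4\eps,\qquad8\sqrt{1-\tau}\le\eps\eta_0 .
$$
Put $A_t:=g'(t)/\sqrt d-2\eps\Id$, and call $t$ \emph{good} if the following conditions hold:
\begin{gather*}
\|g(t)\|\le e^{\eps/2}\sqrt{(1-\tau)d},\qquad\log L_t\le\frac d2\big(\ell(\tau)+b^2\big)+\eps d,\qquad A_t\succeq\eps\Id,\qquad\det A_t\ge e^{d/2},\\
\|g'(t')-g'(t)\|_{\rm op}\le\eps\sqrt d\quad\text{whenever }\|t'-t\|\le\eta_0 .
\end{gather*}

We claim that $\P_t(t\text{ is good})\to1$. The first two conditions follow from the law of large numbers. The next two follow from \eqref{e:cov}, since $W(t)$ is still a GOE matrix and $\Omega(b-2\eps)>1/2$. For the last one, the mean of $g'(t')$ is $b\sqrt d\,(\chi(s)\Id+\chi'(s)\delta\delta^\top)$. Divided by $\sqrt d$, it is continuous at $t'=t$ uniformly in $d$ and $\tau$. By (A1), the centered part of $v^\top g'(t')v$, with $\|v\|=1$, is $\alpha$-H\"older in $t'$ and Lipschitz in $v$ for the $L^2$ norm, with constants independent of $d$ and $\tau$. Dudley's bound and Gaussian concentration then bound its oscillation in $t'$, uniformly in $v$, by $C\eta_0^\alpha\sqrt{d\log(1/\eta_0)}$ with probability tending to one. A small $\eta_0$ proves the claim.

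Let $\mathcal G$ be the set of good points of $S_d$, and put $Z':=|S_d|^{-1}\int_{\mathcal G}L_t\,{\rm d}t$. By Lemma \ref{l:K}c and Proposition \ref{p:planted}, there is $\eps_d\to0$ such that
$$
\E\big[Z'\,\mathbf 1_{Z_{S_d}\le e^{\eps_dd}}\big]=\P_{S_d}\big(t_0\text{ is good},\ Z_{S_d}\le e^{\eps_dd}\big)\longrightarrow1 .
$$
As $Z'\le Z_{S_d}$, we deduce that $\P(Z'\ge1/2)\ge e^{-\eps_dd}/3$ for large $d$. On that event,
\begin{equation}\label{e:G}
|\mathcal G|\ge\frac12|S_d|\exp\Big(-\frac d2\big(\ell(\tau)+b^2\big)-\eps d\Big).
\end{equation}
We apply Proposition \ref{p:iso} under $\P$. The added function changes $g$, and $g'$ in operator norm, by $o(\sqrt d)$ everywhere. So, with probability tending to one, there is a set $\mathcal G\subset T_d$ satisfying \eqref{e:G} such that every $t\in\mathcal G$ has the following properties:
\begin{itemize}
\item $\|g(t)\|\le e^\eps\sqrt{(1-\tau)d}$;
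\item $g'\succeq\eps\sqrt d\,\Id$ and $\det g'\ge(ed)^{d/2}$ on the ball $B(t,\eta_0)$.
\end{itemize}

By strong convexity, the minimum of $X$ on this ball is attained at distance at most $2\|g(t)\|/(\eps\sqrt d)\le\eta_0/2$ from $t$. It is thus a critical point of index $0$ in $T_d^\eta$. The points of $\mathcal G$ that lead to the same minimum lie in a ball on which $X$ is strictly convex, so that $g$ is injective on them. By the change of variables formula, their volume is at most $\kappa_d\big(e^{2\eps-1}(1-\tau)\big)^{d/2}$. Dividing \eqref{e:G} by this quantity gives
$$
\frac1d\log\crit^0(T_d^\eta)\ge V+\frac{1+\tau-b^2}2-2\eps-o(1)\ge V+1-\frac{\mu^2}2-3\eps-o(1).
$$
The right-hand side exceeds $V-1-\eta$ when $\mu$ is close to $2$.
\end{proof}

\begin{corollary}\label{c:bounded}
Assume (A1) and \eqref{e:vol}. If the diameter of $T_d$ is bounded, the conclusion of Theorem \ref{t:main}a holds. This covers the ball of radius $R$ and the cube $[0,L/\sqrt d]^d$ for all $R$ and $L$.
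\end{corollary}

\begin{proof}[Proof of Corollary \ref{c:bounded}]
Let $T_d$ lie in a ball of radius $R$, so that (A2) holds. By \eqref{e:Ibound}, any family of subsets has information rate at most $\gamma R^2/2$, along any subsequence. But $J_2(\gamma)\ge\min(\Psi_2(2R^2),\gamma R^2)$, which is larger for small $\gamma$.
\end{proof}

\subsection{Convex sets: a third critical volume}
We add the following assumption, which excludes long plateaus of $\mathbf r''$.
\begin{itemize}
\item[(A3)] $\liminf_{x\to\infty}x|\mathbf r'''(x)|/\mathbf r''(x)>0$.
\end{itemize}
Assumptions (A1) and (A3) hold for $\mathbf r(x)=e^{-ax}$, for $\mathbf r(x)=(1+x)^{-a}$ with $a>0$, and for the Mat\'ern covariances with $\nu>2$.

\begin{theorem}\label{t:convex}
Assume (A1) and (A3). Let $T_d$ be convex sets that satisfy \eqref{e:vol} and contain a ball of fixed radius $R_0>0$. Suppose that $I_{T_d}$ converges pointwise to $I$, which is always true along a subsequence, and define $V_c^3$ by \eqref{e:Vc}. Then $V_c^3\ge V_c^1$, and:
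\begin{itemize}
\item[a.] if $V<V_c^3$, the conclusion of Theorem \ref{t:main}a holds for every fixed $k$;
\item[b.] if $V>V_c^3$, then $\frac1d\log\crit^0(T_d)\to\Theta^\star(V)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:convex}]
By stationarity we may center the ball at the origin. Then $T_d^\eta$ is contained in the closure of $(1+\eta/R_0)T_d$, and a volume comparison gives (A2). The density $p_{T_d}$ is log-concave. By Proposition \ref{p:BoM}, applied to $Y$ and to $\zeta$, the variable $\imath_{T_d}(\gamma)$ is close to $I(\gamma)$ outside an exponentially unlikely event. With \eqref{e:change}, every large family has information rate $I$, along any subsequence. So $(C_\mu)$ means that $I\ge J_\mu$. For the dilated sets $aT_d$, the function $I(\gamma)$ is replaced by $I(a^2\gamma)$. Item a follows from Theorem \ref{t:main}a.

For item b, we use the notations of the proof of Lemma \ref{l:K} with $\tau=1$. Since $K_1\le\chi\le m\le1$,
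$$
-s\Psi_2'(s)\ge\frac{\rho\chi}{2m}+2K_1\frac{m\,\omega}{\chi+m}\ge\Big(\frac\rho2+\omega\Big)K_1\ge c_0K_1(s),
$$
where $c_0>0$ by (A3). For $\theta>1$ this gives $\Psi_2(s/\theta)\ge\Psi_2(s)+c_0K_1(s)\log\theta$. Hence there is $\mu>2$ such that $J_2(\theta\gamma)\ge J_\mu(\gamma)$ for all $\gamma$. If $V>V_c^3$, each family $aT_d$ with $e^{V_c^3-V}<a<1$ therefore satisfies $(C_\mu)$ for some $\mu>2$. Since $(aT_d)^\eta\subset T_d$ for small $\eta$, Theorem \ref{t:main}b gives the lower bound as $a\uparrow1$. The upper bound follows from \eqref{e:AD} and Markov's inequality.

Finally, $\frac1d\log\crit^0$ cannot have a finite negative limit. Applying item b to dilates of $T_d$ gives $V_c^3\ge V_c^1$.
\end{proof}

\begin{remark}
Adding $\zeta$ increases entropy, so $I(\gamma)\ge V+\frac12\log\gamma$. On the other hand, $J_2(\gamma)\le\Psi_2(1/\gamma)+\frac12\le\frac12\log\gamma+O(1)$ for $\gamma$ bounded away from $0$. Thus $V_c^3$ is finite if and only if, for some $a$, the inequality $I(a^2\gamma)\ge J_2(\gamma)$ holds near $\gamma=0$. This is a condition on the long directions of $T_d$ and on the tail of the covariance.
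\end{remark}

\subsection{Example: the Bargmann-Fock field on ellipsoids}
We take $\mathbf r(x)=e^{-x/2}$. Then $V_c^1=1$, $\rho(s)=e^{-s}$ and
$$
\Psi_2(s)=-\frac12\log(1-e^{-s})-\frac{e^{-s}}2+\frac{2(1-e^{-s})}{e^s-1+s}.
$$
Let $T_d$ be an ellipsoid with semi-axes $R_1,\dots,R_d$. The relative entropy of its uniform law with respect to the Gaussian law with the same mean and covariance is $\frac d2\log\frac{2\pi e}{d+2}-\log\kappa_d=o(d)$. It decreases when noise is added. Therefore
$$
I_{T_d}(\gamma)=\frac1{2d}\sum_{l=1}^d\log(1+\gamma R_l^2)+o(1).
$$

\noindent\emph{One long axis.} Let $R_1=Re^{hd}$ with $h\ge0$, and $R_l=R$ for $l\ge2$. Then $V=h+\log R$ and $I(\gamma)=h+\frac12\log(1+\gamma R^2)$. By Theorem \ref{t:convex}, the complexity of the minima is typical if $h>h_c(R)$ and is not typical if $h<h_c(R)$, where
$$
h_c(R):=\sup_{\gamma>0}\Big(J_2(\gamma)-\frac12\log(1+\gamma R^2)\Big)\in(0,\infty).
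$$
By the remark, $V_c^3$ is finite for every $h>0$. It tends to infinity as $h\downarrow0$, because $h_c(R)>0$ for all $R$.

For $h\ge1$ we have $V_c^3=V_c^1$. Indeed, take $s=1/\gamma$ in \eqref{e:curve}. The inequalities $s/(1-e^{-s})\le1+s$ and $4\tanh(s/2)\le e^s-1+s$ give $J_2(\gamma)\le1+\frac12\log(1+\gamma)$. This is at most $I(\gamma)$ when $R=e^{1-h}$, that is, when $V=1$. For these ellipsoids the complexity of the minima is typical as soon as it is positive.

\medskip\noindent\emph{Polynomial axes.} Let $R_l=R\,(d/l)^{1/p}$ with $p>0$. Then
$$
V=\log R+\frac1p,\qquad I(\gamma)=\frac12\int_0^1\log(1+\gamma R^2x^{-2/p})\,{\rm d}x .
$$
Since $\Psi_2(s)\sim2e^{-s}$ at infinity, $J_2(\gamma)\sim\frac\gamma2\log\frac1\gamma$ as $\gamma\to0$. If $p>2$, then $I(\gamma)=O(\gamma)$. If $p\le2$, then $I(\gamma)\ge\frac12\gamma R^2\log\frac1{\gamma R^2}$. By the remark, $V_c^3$ is finite if and only if $p\le2$.

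\end{document}
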